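# A Short Proof of One-Pass Strategy Derivation in Small Progress Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse showed that one pass of a modified Small Progress Measures algorithm yields winning strategies for both players of a parity game. For games with $n$ vertices, $m$ edges and $d\ge 2$ different priorities, a pass over the game or over its dual takes $O(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time and polynomial space. We give a short, self-contained proof of this result. It suffices to always lift a vertex of the least significant priority available, and to record the successor used in the lift. The argument rests on one counting bound for intermediate measures. We show that it also applies to the recursive algorithm of Gazda and Willemse, for every lifting order that their algorithm allows.

## 1 Introduction

In a parity game [6], two players, *even* and *odd*, move a token through a finite directed graph whose vertices carry priorities. The parity of the least priority seen infinitely often decides who wins. Applications in verification and synthesis call for winning strategies as well as winning regions, since strategies provide the counterexamples and the controllers.

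Jurdziński's *small progress measures* (SPM) algorithm [9] repeatedly increases, or *lifts*, a value attached to each vertex. Player odd wins exactly the vertices that reach the greatest value, $\top$. The final values give a winning strategy for player even, but say nothing about how player odd should move. A second run, on the dual game, supplies these moves and raises the exponent in the time bound from $\lfloor d/2\rfloor$ to $\lceil d/2\rceil$; see also [12]. Gazda and Willemse [8] proved that the second run can be avoided. Quasi-polynomial algorithms [2, 10] have appeared since, and recent preprints give polynomial bounds, see [3] and the references therein. Our concern is the question of [8] itself: what can be obtained from a single run of SPM?

The proof of Gazda and Willemse, given in the report [7], is the only one we know of. It builds a strategy with memory from the history of the lifting process, and uses it to find a dominion around the first vertex that reaches $\top$. Such dominions are then combined by a recursion over subgames.

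Our *first* contribution is a proof that needs none of these steps. We bound the intermediate measures from *above* by an explicit count (Section 4). The bound tells us in which order vertices reach $\top$, and this order rules out cycles that are bad for player odd (Section 5.1). The result follows for ordinary SPM with a fixed lifting policy and one extra assignment (Section 5.2). Up to that point we use no attractors, subgames or values of plays. We assume neither determinacy nor the correctness of SPM; both follow from the proof.

Our *second* contribution is to derive from the same argument the correctness of the recursive algorithm of [8] (Section 5.3) and its dominion theorem (Section 5.4).

Several ingredients are known. Lemma 1 is essentially Jurdziński's soundness argument. The count in Lemma 2 adapts the construction of a small progress measure on a graph without odd cycles [9, 11]. The related idea of lowering the bound for a priority once one of its vertices reaches $\top$ is used as an optimisation of SPM [4, 13]. It was Gazda and Willemse who proposed to fix odd's move at the lift to $\top$ and to postpone lifting more significant priorities. Treating the least significant priorities first is the usual order in nested fixpoint iteration [1], where van Dijk and Rubbens [5] also record moves along the way. What we add is the bound of Lemma 2 for unfinished runs, and the cycle argument of Theorem 1.

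## 2 Parity Games

A *parity game* $G=(V,E,\mathcal P,(V_\Diamond,V_\square))$ consists of a finite directed graph in which every vertex has a successor, a priority function $\mathcal P:V\to\mathbb N$, and a partition of $V$ between the players $\Diamond$ (even) and $\square$ (odd). We write $v\to w$ for $(v,w)\in E$. The set of vertices of priority $i$ is $V_i$, and $n_i=|V_i|$.

A *play* is an infinite path, formed by letting the owner of the current vertex choose a successor. Player $\Diamond$ wins it if the least priority occurring infinitely often is even, and player $\square$ wins otherwise. A *positional strategy* fixes one successor at vertices of its player. It is *winning* on a set if that player wins every play that starts in the set and follows the strategy. *Solving* $G$ means finding the vertices from which each player can force a win.

A *cycle* is a closed path with at least one edge; vertices may repeat. It is *even* or *odd* according to its least priority. If all cycles of a subgraph have the same parity, then every play in the subgraph is won by the player of that parity. Indeed, take a vertex of least priority among those visited infinitely often: two sufficiently late visits to it enclose a cycle with that least priority.

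Throughout, $G$ has $n$ vertices, $m$ edges and $d\ge2$ different priorities, and $h=\lfloor d/2\rfloor$. For the time bounds we require that at most $h$ of these priorities are odd. This holds when the priorities are $0,\dots,d-1$, as in [8]. If it fails for $G$, it holds for the *dual* game, obtained by adding one to all priorities and exchanging the players. As we compute strategies for both players, passing to the dual loses nothing.

## 3 Jurdziński's Small Progress Measures Algorithm

A *tuple* $\alpha$ has an entry $\alpha_i\in\{0,\dots,n_i\}$ for each odd priority $i$ of $G$. (We omit the positions that are constantly zero in [8, 9].) The set $\mathbb M$ consists of the tuples, ordered lexicographically with the smallest position first, and a greatest element $\top$. The relations $\ge_p$ and $>_p$ compare only the positions $i\le p$, again with $\top$ above all tuples.

A *measure* is any function $\rho:V\to\mathbb M$. For an edge $v\to w$ with $p=\mathcal P(v)$, let $\mathsf{Prog}(\rho,v,w)$ be the least tuple $\alpha$ such that

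$$\alpha\ge_p\rho(w)\ \text{ if $p$ is even},\qquad \alpha>_p\rho(w)\ \text{ if $p$ is odd},$$

and let it be $\top$ if there is no such tuple. Three properties are immediate.

- **(P1)** $\mathsf{Prog}(\rho,v,w)$ is monotone in $\rho(w)$, and equals $\top$ if $\rho(w)=\top$.
- **(P2)** If it is a tuple, then it is zero at all positions greater than $p$.
- **(P3)** If it is $\top$ while $\rho(w)\ne\top$, then $p$ is odd.

Let $\mathsf{Next}(\rho,v)$ be the minimum of $\mathsf{Prog}(\rho,v,w)$ over the successors $w$ of $v$ if $v\in V_\Diamond$, and the maximum if $v\in V_\square$. The vertex $v$ is *stable* if $\rho(v)\ge\mathsf{Next}(\rho,v)$, and the edge $v\to w$ is *satisfied* if $\rho(v)\ge\mathsf{Prog}(\rho,v,w)$. So a vertex of $\Diamond$ is stable iff one of its outgoing edges is satisfied, and a vertex of $\square$ iff all of them are. When $\rho(v)$ is a tuple, $v\to w$ is satisfied iff $\rho(v)\ge_p\rho(w)$, strictly so for odd $p$.

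To *lift* an unstable vertex $v$ is to replace $\rho(v)$ by $\mathsf{Next}(\rho,v)$. A *run* is a sequence of lifts starting from the all-zero measure. Lifts increase the measure, so runs are finite. A run is *complete* if it ends with all vertices stable; SPM performs an arbitrary complete run. For the current measure $\rho$ we write

$$T=\{v\mid\rho(v)=\top\},\qquad U=V\setminus T.$$

## 4 An upper bound on intermediate measures

We consider sets in which player $\Diamond$ can keep the token until a priority below $k$ appears, winning if it never does.

**Definition 1.** A set $S\subseteq V$ is *$k$-safe* if it is the vertex set of a subgraph $H$ of $(V,E)$ in which

1. vertices of priority below $k$ have no outgoing edges;
2. every other vertex keeps at least one of its outgoing edges in $G$ if it belongs to $\Diamond$, and all of them if it belongs to $\square$;
3. all cycles are even.

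The empty set is $k$-safe, and a $k$-safe set is $k'$-safe for all $k'\ge k$. Stable vertices give rise to safe sets.

**Lemma 1.** *Let $F\subseteq U$ be $k$-safe, and suppose that all vertices of $U\setminus F$ with priority at least $k$ are stable. Then $U$ is $k$-safe.*

*Proof.* Extend the subgraph for $F$ by the vertices of $U\setminus F$, and by the satisfied edges that leave those of priority at least $k$. These edges end in $U$ by (P1), and stability gives condition 2. No edge of the subgraph leaves $F$, so a new cycle consists of satisfied edges. If its least priority $p$ were odd, we would have $\rho(x)\ge_p\rho(y)$ for each of its edges $x\to y$, strictly when $\mathcal P(x)=p$. This is impossible on a cycle. ∎

The next lemma is the core of the proof. It holds at every moment of every run.

**Lemma 2.** *Let $\rho$ be a measure occurring in a run, and let $S$ be a $k$-safe set whose vertices of priority below $k$ lie in $U$. Then $S\subseteq U$, and $\mathsf{Prog}(\rho,v,w)\neq\top$ for every edge $v\to w$ with $v\in V_k\setminus S$ and $w\in S$.*

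*Proof.* Let $H$ be as in Definition 1. For $x\in S$ and odd $i$, let $R_i(x)$ be the set of vertices of priority $i$ reachable from $x$ in $H$ by a path, possibly of length zero, on which all priorities are at least $i$. Define a measure $\mu$ that is $\top$ outside $S$, and is given for $x\in S$ by

$$\mu(x)_i=\begin{cases}n_i&\text{if } i<k,\\ |R_i(x)|&\text{if } i\ge k.\end{cases}$$

Consider an edge $x\to y$ of $H$, and let $p=\mathcal P(x)$, so that $p\ge k$. We have $R_i(y)\subseteq R_i(x)$ for all odd $i\le p$. If $p$ is odd, then $x\in R_p(x)\setminus R_p(y)$, because $H$ has no odd cycle. Thus $\mu$ satisfies every edge of $H$. Hence all vertices are stable under $\mu$, except possibly those of $S$ with priority below $k$.

We show by induction that each measure $\rho'$ of the run, up to and including $\rho$, is pointwise at most $\mu$. Suppose that $\rho'\le\mu$ and that $x$ is lifted next.

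- If $x$ is stable under $\mu$, its new value is $\mathsf{Next}(\rho',x)\le\mathsf{Next}(\mu,x)\le\mu(x)$, by (P1).
- Otherwise $x\in S$ and $\mathcal P(x)<k$, so the new value is a tuple by assumption. By (P2) it is zero from position $k$ on, and below $k$ the entries of $\mu(x)$ are maximal. Again it is at most $\mu(x)$.

So $\rho\le\mu$, and therefore $S\subseteq U$. For even $k$, the second claim now follows from (P3). For odd $k$ we have $\mu(w)_k<n_k$, since $v\notin S$ is not counted. Adding one to this entry gives a tuple $\alpha>_k\mu(w)\ge_k\rho(w)$, so $\mathsf{Prog}(\rho,v,w)\ne\top$. ∎

## 5 Strategy construction for player $\square$

### 5.1 A Sufficient Condition

Fix a complete run. For each $v\in V_\square$ that reaches $\top$, let $\sigma(v)$ be a *cause*: a successor $w$ with $\mathsf{Prog}(\rho,v,w)=\top$ just before $v$ is lifted to $\top$. A *$\sigma$-edge* is an edge $v\to w$ such that $v$ reaches $\top$, and either $v\in V_\Diamond$ or $w=\sigma(v)$. Since vertices of $\Diamond$ take a minimum, *every* $\sigma$-edge has $\mathsf{Prog}(\rho,v,w)=\top$ just before $v$ reaches $\top$, and by (P1) ever after.

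We say that $v$ *overflows* if, just before it is lifted to $\top$, one of its $\sigma$-edges ends in $U$. By (P3), only vertices of odd priority overflow.

**Theorem 1.** *Consider a complete run in which $\sigma$ selects causes. Suppose that whenever a vertex of priority $k$ overflows, there is a moment after this lift at which $U$ is $k$-safe, and no vertex of priority below $k$ is lifted in between. Then, at the end of the run, $\sigma$ is winning for $\square$ on $T$, and moving to a successor of least measure is winning for $\Diamond$ on $U$.*

*Proof.* Apply the construction of Lemma 1 to the final measure, with $k=0$ and $F=\emptyset$. The resulting subgraph on $U$ has only even cycles, and it contains all moves of $\square$ and the stated moves of $\Diamond$. This proves the claim for $\Diamond$.

For $\square$, let $v\to w$ be a $\sigma$-edge and $k=\mathcal P(v)$. We claim:

> $(\ast)$ Either $w$ reaches $\top$ before $v$, or $k$ is odd and $w$ reaches $\top$ before any vertex of priority below $k$ is lifted after $v$ has reached $\top$.

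Indeed, if the first alternative fails, then $v$ overflows and $k$ is odd. At the moment given by the hypothesis, $U$ is $k$-safe, $v\notin U$ and $\mathsf{Prog}(\rho,v,w)=\top$. Lemma 2 with $S=U$ gives $w\notin U$, which proves $(\ast)$.

In particular, all $\sigma$-edges end in the final set $T$, so it remains to show that they form no even cycle. Suppose they do, and let $x$ be a vertex of least priority on the cycle. Stop the run just before $x$ is lifted to $\top$. As $\mathcal P(x)$ is even, $(\ast)$ shows that the successor of $x$ on the cycle is already in $T$. Since $x$ is not, the cycle has an edge $v\to w$ with $v\in T$ and $w\notin T$. The second alternative of $(\ast)$ must apply to this edge. So $\mathcal P(v)$ is odd, hence greater than $\mathcal P(x)$, and $w$ reaches $\top$ before the present lift of $x$. This contradicts $w\notin T$. ∎

### 5.2 Lifting by Priority

The simplest way to meet the condition of Theorem 1 is to prefer numerically large priorities at all times.

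**Algorithm 1.** SPM with strategies for both players.

```
ρ ← the all-zero measure
while some vertex is unstable do
    v ← a vertex of largest priority among the unstable ones
    w ← a successor of v of least measure if v ∈ V◇,
                         of greatest measure if v ∈ V□
    ρ(v) ← Prog(ρ, v, w)
    if v ∈ V□ then σ(v) ← w
return U, with the moves to successors of least measure, for ◇
       T, with σ, for □
```

**Theorem 2.** *Algorithm 1 solves $G$ and computes positional winning strategies for both players. If at most $\lfloor d/2\rfloor$ of the $d\ge2$ priorities are odd, which holds for $G$ or its dual, it runs in $O(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time and uses $O(dn+m)$ words of memory.*

*Proof.* The algorithm performs a complete run, and for $v\in T\cap V_\square$ the last value assigned to $\sigma(v)$ is a cause. After an overflow at priority $k$, it lifts only vertices of priority at least $k$ until all such vertices are stable. At that moment $U$ is $k$-safe, by Lemma 1 with $F=\emptyset$. So Theorem 1 applies.

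The cost analysis is that of [9]. Each vertex is lifted at most $N=\prod_{i\text{ odd}}(n_i+1)$ times. Write this product with exactly $h$ factors, padding with ones. At least $h$ vertices have even priority, so the factors sum to at most $n$. The inequality of arithmetic and geometric means gives $N\le(n/h)^h$.

We store which edges are satisfied, the number of satisfied edges leaving each vertex, and one list of unstable vertices per priority. Selecting $v$, lifting it and updating these data takes $O(d)$ time per edge incident to $v$. The total is $O(dmN)$, within the stated space. ∎

This completes the proof that one pass suffices.

### 5.3 The Algorithm of Gazda and Willemse

The main theorem of [8] is stated for a particular recursive algorithm, Solve. We recall it and check that it, too, meets the condition of Theorem 1.

For $X\subseteq W$, a player's *attractor of $X$ in $W$* is obtained from $X$ by adding vertices of $W$ for as long as possible. A vertex of that player is added if it has a successor in the current set; this successor is its *attractor move*. A vertex of the opponent is added if all its successors in $W$ are in the current set. The *$k$-guarded* attractor adds only vertices of priority at least $k$.

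Solve [8, Algorithm 2] starts from the all-zero measure, calls $\mathsf{Within}(V)$, and forms its output as Algorithm 1 does. The procedure $\mathsf{Within}(W)$ repeats the following steps while $W\neq\emptyset$. Lifts take all successors in $G$ into account.

1. Lift unstable vertices of $W$, in any order, until some vertex $v$ reaches $\top$. If all of $W$ becomes stable without this happening, return. Let $k=\mathcal P(v)$. If $v\in V_\square$, let $\sigma(v)$ be a successor in $W$ whose measure is greatest with respect to $\ge_k$.
2. Let $\mathsf{RES}$ be the $k$-guarded $\square$-attractor of $\{v\}$ in $W$. On the added vertices, set $\rho$ to $\top$ and $\sigma$ to the attractor moves.
3. Let $\mathsf{IRR}$ be the $\Diamond$-attractor in $W$ of $\{x\in W\mid\mathcal P(x)<k\}$. Call $\mathsf{Within}(\mathsf{REM})$ for $\mathsf{REM}=W\setminus(\mathsf{RES}\cup\mathsf{IRR})$.
4. Let $A$ be the $\square$-attractor of $\mathsf{RES}\cup(\mathsf{REM}\cap T)$ in $W$. On the added vertices, set $\rho$ to $\top$ and $\sigma$ to the attractor moves. Replace $W$ by $W\setminus A$.

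**Theorem 3** (Gazda and Willemse). *For all choices in steps 1–4, Solve solves $G$ and computes positional winning strategies for both players. Under the condition on priorities in Theorem 2, it runs in $O(dm\cdot(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$ time and polynomial space.*

*Proof.* Every call terminates, since both $\mathsf{REM}$ and $W\setminus A$ omit $v$. A call changes $\rho$ only on its argument, and leaves all vertices of that argument stable.

We show, by induction along the execution, that all changes to $\rho$ are lifts, and that the following holds at the start of each iteration, where $F=U\setminus W$.

- **(I1)** $W\subseteq U$, and $F$ is $k$-safe for every priority $k$ occurring in $W$.
- **(I2)** An edge leaving $W$ ends in $T$ if it starts in $V_\Diamond$, and in $F$ if it starts in $V_\square$.

Both hold initially, when $W=V$. Along the way we verify the hypotheses of Theorem 1.

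*Step 1.* Suppose $v\in V_\square$, and let $w$ be a cause. By (I1) and (I2), $w$ was not in $T$ before the lift, so $k$ is odd. By Lemma 2 with $S=F$, it is not in $F$. Hence $w\in W$, and $\rho(\sigma(v))\ge_k\rho(w)$. If $\sigma(v)\ne v$, then $\sigma(v)$ is therefore a cause as well. If $\sigma(v)=v$, we apply Theorem 1 with $w$ in its place: a winning strategy for $\square$ remains winning when a move is replaced by a loop of odd priority.

*Step 2.* Treat the vertices in the order in which they were added. All $\sigma$-edges of the vertex being treated end in $T$, by the definition of attractors and (I2). So each assignment is a lift without overflow, and each attractor move is a cause.

*Step 3.* The set $F'=F\cup\mathsf{IRR}$ is $k$-safe. To see this, extend the subgraph for $F$ by $\mathsf{IRR}$, keeping at priorities at least $k$ the attractor moves of $\Diamond$ and all moves of $\square$. By (I2), each new edge ends in $F$ or in a vertex that entered $\mathsf{IRR}$ earlier, so no cycle is created.

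The only vertices of $F\cup W$ with measure $\top$ are those of $\mathsf{RES}$, and their priorities are at least $k$. Lemma 2 thus gives $F'\subseteq U$, so $U\setminus\mathsf{REM}=F'$. All priorities in $\mathsf{REM}$ are at least $k$, so (I1) holds for the recursive call. So does (I2), because a vertex of $\mathsf{REM}$ has no edge into $\mathsf{IRR}$ if it belongs to $\Diamond$, and none into $\mathsf{RES}$ if it belongs to $\square$.

When the call returns, $F'\subseteq U$ still holds and all vertices of $U\setminus F'\subseteq\mathsf{REM}$ are stable. By Lemma 1, $U$ is $k$-safe. Since $v$ reached $\top$, only vertices of priority at least $k$ have been lifted. This is the moment that Theorem 1 requires for $v$.

*Step 4.* The attractor starts from $W\cap T$. As in step 2, the assignments are lifts without overflow and the moves are causes. Afterwards $W\cap T=A$, the set $F$ is unchanged, and $\square$ has no edge from $W\setminus A$ into $A$. So (I1) and (I2) hold for $W\setminus A$.

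Thus Solve performs a complete run, and Theorem 1 proves it correct. Its lifts cost $O(dmN)$, as in Theorem 2. At most $n$ iterations get past step 1, so there are at most $n+1$ calls and $2n+1$ iterations. Each iteration needs $O(m)$ further time and space. The resulting $O(nm)$ is within the time bound, since $n\le d\,(n/h)^h$. ∎

### 5.4 A Bounded $\square$-Dominion

A *$\square$-dominion* is a set on which $\square$ has a winning strategy that keeps the token in the set. The dominion theorem on which [8] bases its algorithm was not needed above, but it follows quickly.

**Corollary 1** (Gazda and Willemse). *Let $v$, of priority $k$, be the first vertex to reach $\top$ in an arbitrary run. If $v\in V_\square$, let $u$ be any successor of greatest measure at that point. Then the $k$-guarded $\square$-attractor of $\{v\}$ in $V$ lies in a $\square$-dominion with all priorities at least $k$. This is witnessed by a positional strategy that uses the attractor moves and, if $v\in V_\square$, moves from $v$ to $u$.*

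*Proof.* By (P3), $k$ is odd. If $v\in V_\square$, put $\sigma(v)=u$. This is a cause unless $u=v$, and that case is handled as in step 1 above. Lift the guarded attractor to $\top$ as in step 2, and complete the run by the loop of Algorithm 1. Theorem 1 applies as in the proof of Theorem 2.

Let $D$ be the set $T$ at the first moment of that loop at which all vertices of priority at least $k$ are stable. Then $D$ contains the guarded attractor and no priority below $k$. The next lift, if there is one, is at a priority below $k$. By $(\ast)$, no $\sigma$-edge leaves $D$. ∎

## 6 Illustrating the algorithm

The following game is the part of [8, Figure 1] used there to show that recording causes fails for arbitrary lifting orders. Player $\square$ owns three vertices $a,b,c$, with priorities $0,1,2$ respectively. The edges are

$$a\to b,\qquad b\to c,\qquad c\to a,\qquad c\to b.$$

A positional strategy for $\square$ is winning only if it moves from $c$ to $b$. Here $\mathbb M=\{0,1,\top\}$. Every complete run first lifts $b$ to $1$, then $c$ to $1$, and then $b$ to $\top$. The last of these lifts is an overflow, as $c$ is still in $U$.

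Now both $a$ and $c$ are unstable. If $a$ is lifted first, it becomes a possible cause for $c$, and recording it closes a cycle with least priority $0$. Algorithm 1 lifts $c$ first. At that moment $a$ still has measure $0$, so the winning move $c\to b$ is recorded.

## 7 Conclusions and Future Work

We have reproved the theorem of Gazda and Willemse from two observations:

1. On a $k$-safe set of vertices with measure below $\top$, the measures are too small to send a vertex of priority $k$ outside the set to $\top$.
2. If more significant priorities wait after an overflow until $U$ is safe, the recorded causes cannot close an even cycle.

Both the recursive algorithm of [8] and plain lifting by priority wait in this way.

Lemma 2 relies on the tuples forming a product of intervals, which lets us maximise the leading entries without restricting the others. We leave open whether a comparably simple policy yields both strategies for succinct progress measures [10].

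## References

[1] F. Bruse, M. Falk and M. Lange. The Fixpoint-Iteration Algorithm for Parity Games. GandALF 2014. arXiv:1408.5961.

[2] C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding Parity Games in Quasipolynomial Time. STOC 2017.

[3] C. Comin. Explicit Strongly Polynomial Bounds for Mean-Payoff and Parity Games. Preprint, 2026. arXiv:2612.09645.

[4] T. van Dijk. Oink: an Implementation and Evaluation of Modern Parity Game Solvers. TACAS 2018. arXiv:1801.03859.

[5] T. van Dijk and B. Rubbens. Simple Fixpoint Iteration To Solve Parity Games. GandALF 2019. arXiv:1909.07659.

[6] E. A. Emerson and C. S. Jutla. Tree Automata, Mu-Calculus and Determinacy. FOCS 1991.

[7] M. Gazda and T. A. C. Willemse. Strategy Derivation for Small Progress Measures. Technical report, 2014. arXiv:1407.2149.

[8] M. Gazda and T. A. C. Willemse. Improvement in Small Progress Measures. GandALF 2015. arXiv:1509.07207.

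[9] M. Jurdziński. Small Progress Measures for Solving Parity Games. STACS 2000, LNCS 1770.

[10] M. Jurdziński and R. Lazić. Succinct Progress Measures for Solving Parity Games. LICS 2017. arXiv:1702.05051.

[11] H. Klauck. Algorithms for Parity Games. In *Automata, Logics, and Infinite Games*, LNCS 2500, 2002.

[12] S. Schewe. Solving Parity Games in Big Steps. FSTTCS 2007.

[13] M. Verver. *Practical Improvements to Parity Game Solving*. Master's thesis, University of Twente, 2013.
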